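Claude

*Autonomous unpublished manuscript*

title: How the outliers of a soft margin classifier depend on its parameter

**Abstract.** The outliers found by a soft margin support vector machine depend on one parameter. We determine how complicated this dependence can be. For $m$ examples in $\mathbb R^n$, the largest possible number of different sets of positive outliers lies between $(m/7n)^n$ and $2(em/n)^n$. For fixed $n$, the regularization path can have $\Omega(m^n)$ linear pieces. This is tight in the plane, and it is tight in every dimension for random samples with random class sizes. It is NP-complete to decide whether a given example is an outlier for some parameter value, or whether some value classifies a given validation example correctly. All the lower bounds follow from one theorem, which says that the path of a linear support vector machine can simulate a deep network.

## 1. Preliminaries: the Soft Margin Problem and its Path

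Let $\mathcal X$ be a set of $m$ examples $\boldsymbol x_i\in\mathbb R^n$ with labels $y_i\in\{1,-1\}$. There are $m_+\ge1$ positive and $m_-\ge1$ negative examples, and we always assume $n\ge2$. We use the following form of the support vector machine (SVM), taken from [BB00].

Max Soft Margin (P)

$$\begin{aligned}\text{min.}\quad&\tfrac12\|\boldsymbol w\|^2-(\theta_+-\theta_-)+D\sum_i\xi_i\\ \text{s.t.}\quad&\boldsymbol w\cdot\boldsymbol x_i\ge\theta_+-\xi_i\ \text{ if }y_i=1,\qquad \boldsymbol w\cdot\boldsymbol x_i\le\theta_-+\xi_i\ \text{ if }y_i=-1,\qquad \xi_i\ge0.\end{aligned}$$

Balcázar, Dai, and Watanabe [BDW, BDW01] proposed to use (P) for detecting erroneous examples. They call $\boldsymbol x_i$ an *outlier* if $\xi_i>0$ at the optimum, and they search for the outliers by random sampling; see also [BDTW08]. Their method takes $D$ as given. Since the right $D$ is not known in practice, we ask how many different answers the method can give, and whether one can search through them efficiently.

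Put $t=1/D$, where $1\le t\le\min(m_+,m_-)$, and rescale the variables by $\boldsymbol v=t\boldsymbol w$ and $\tau_\pm=t\theta_\pm$. The *residual* of $\boldsymbol x_i$ is $\rho_i=\boldsymbol v\cdot\boldsymbol x_i-\tau_+$ if $y_i=1$, and $\rho_i=\tau_--\boldsymbol v\cdot\boldsymbol x_i$ if $y_i=-1$. The Karush-Kuhn-Tucker conditions of (P) become

$$\boldsymbol v=\sum_iy_is_i\boldsymbol x_i,\qquad\sum_{i:\,y_i=1}s_i=\sum_{i:\,y_i=-1}s_i=t,\qquad0\le s_i\le1,\tag{1}$$

$$\rho_i<0\ \Rightarrow\ s_i=1,\qquad\rho_i>0\ \Rightarrow\ s_i=0.\tag{2}$$

A *solution at $t$* is a tuple $(\boldsymbol s,\boldsymbol v,\tau_+,\tau_-)$ satisfying (1) and (2). Its outliers are the examples with $\rho_i<0$. It classifies a point $\boldsymbol z$ by the sign of $\boldsymbol v\cdot\boldsymbol z-(\tau_++\tau_-)/2$. All solutions at $t$ share the same vector $\boldsymbol v(t)$, namely the shortest one allowed by (1). We call $t\mapsto\boldsymbol v(t)$ the *path* of $\mathcal X$.

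**Remark.** The SVM of [CV95] with penalty $C$ gives the same classifiers and outliers whenever $\boldsymbol v\ne0$. Its optimum $(\boldsymbol w,b)$, with multipliers $\boldsymbol\alpha$, satisfies (1) and (2) for $\boldsymbol s=\boldsymbol\alpha/C$, $\boldsymbol v=\boldsymbol w/C$, and $\tau_\pm=(\pm1-b)/C$. (If this gives $t<1$, divide everything by $t$.) Conversely, (1) and (2) imply $t(\tau_+-\tau_-)\ge\|\boldsymbol v\|^2$, so we may take $C=2/(\tau_+-\tau_-)$.

Let $N(\mathcal X)$ be the number of *pieces* of the path, that is, of maximal intervals on which it is affine. Consecutive pieces meet at a *breakpoint*. Let $S(\mathcal X)$ be the number of different sets of positive outliers over all solutions at all $t$. We write $N(m,n)$ and $S(m,n)$ for the maxima of these numbers over all $\mathcal X$.

**Lemma 1.1.** The path is continuous and has finitely many pieces. Every sufficiently small perturbation $\mathcal X'$ of $\mathcal X$ satisfies $N(\mathcal X')\ge N(\mathcal X)$.

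**Proof.** Fix a sign vector $\sigma\in\{-,0,+\}^m$. In addition to (1), require

- $s_i=1$ and $\rho_i\le0$ where $\sigma_i=-$;
- $s_i=0$ and $\rho_i\ge0$ where $\sigma_i=+$;
- $\rho_i=0$ where $\sigma_i=0$.

With $t$ as a variable, this defines a polyhedron of solutions. Its projection to the $t$-axis is a closed interval $I_\sigma$, possibly empty. The graph of $\boldsymbol v$ over $I_\sigma$ is a convex set, so $\boldsymbol v$ is affine there. These intervals cover the range of $t$, which proves the first claim.

Take disjoint intervals around the breakpoints, and in each of them three values of $t$ showing that $\boldsymbol v$ is not affine. For fixed $t$, the shortest vector allowed by (1) depends continuously on the examples. Hence the same values work for $\mathcal X'$. □

Hastie et al. [HRTZ04] showed how to trace the path, and observed a linear number of pieces in experiments. Gärtner, Jaggi, and Maria [GJM12] constructed $O(n)$ examples in $\mathbb R^n$ whose path has $\Omega(2^n)$ pieces. Their construction lets the dimension grow with $m$, whereas random sampling is meant for $m\gg n$. For that situation, Bern and Eppstein [BE01] related (P) to zonotopes and $k$-sets. Rörig, Witte, and Ziegler [RWZ09] found zonotopes in $\mathbb R^d$ with $m$ generators and a planar section with $\Omega(m^{d-1})$ vertices. They may choose the lengths of the generators freely, while in (P) all examples carry the same penalty.

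We prove the following results.

- $(m/7n)^n\le S(m,n)\le2(em/n)^n$ and $N(m,n)\ge(m/7n)^n$ (Theorem 3.2). Up to a factor $2^{O(n)}$, varying $D$ alone can produce as many outlier sets as varying the whole hyperplane.
- $N(m,2)=\Theta(m^2)$ (Theorem 3.4).
- For every fixed $n$, the worst-case expected number of pieces is $\Theta(r^n)$ for a random sample whose class sizes are chosen at random between $r$ and $2r$ (Theorem 3.5).
- Searching over $D$ is NP-complete (Theorem 4.1).

For $n\ge3$ we do not determine the exact order of $N(m,n)$ itself. The upper bound in Theorem 3.4 exceeds $m^n$ by a factor that comes from the $k$-set problem.

## 2. A Network View of the Soft Margin Problem

Let $\mathrm{sat}(z)=\min(1,\max(0,z))$. A *network* has layers $0,\dots,n-1$, and layer $j$ has units $(j,1),\dots,(j,q_j)$, where $q_j\ge1$. Unit $(j,i)$ has a real *weight* $c_{j,i}^l$ to each later layer $l$. For an input $t$, we define the value $F_l$ of layer $l$ and the output $a_{j,i}$ of unit $(j,i)$ by

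$$F_0(t)=t,\qquad a_{j,i}(t)=\mathrm{sat}(F_j(t)-i+1),\qquad F_l(t)=\sum_{j<l}\sum_ic_{j,i}^l\,a_{j,i}(t)\quad(l\ge1).$$

Thus the units of a layer turn on one after another as its value grows. A unit is *idle* if all its weights are zero. We put

$$Q=q_1+\dots+q_{n-1},\qquad G_j(t)=\min(q_j,\max(0,F_j(t)))-F_j(t).$$

This model contains every feed-forward network with one input and activation $\mathrm{sat}$. Indeed, each neuron can have its own layer, and unit $(0,1)$ supplies the biases for $t\ge1$. On a bounded range, a rectified linear unit is a rescaled $\mathrm{sat}$, so such units are covered too.

We turn each unit into an example, and call the examples of layer $j$ *group $j$*. We also add a group $n$ with $q_n\ge1$ examples, so that $m=q_0+\dots+q_n$. Give the members of each group positive integer *tags* $h_{j,1}<h_{j,2}<\cdots$; unless stated otherwise, $h_{j,i}=i$. Let $\boldsymbol e_1,\dots,\boldsymbol e_n$ be the unit vectors. For $\varepsilon>0$, define

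$$\begin{aligned}\boldsymbol x_{0,i}&=\sum_{0<l<n}c_{0,i}^l\,\varepsilon^l\boldsymbol e_l-\varepsilon h_{0,i}\,\boldsymbol e_n,\\ \boldsymbol x_{j,i}&=\varepsilon^j\boldsymbol e_j-\sum_{j<l<n}c_{j,i}^l\,\varepsilon^l\boldsymbol e_l+(1+\varepsilon^{2j+1}h_{j,i})\,\boldsymbol e_n\qquad(0<j<n),\\ \boldsymbol x_{n,i}&=(1+\varepsilon^{2n+1}h_{n,i})\,\boldsymbol e_n.\end{aligned}\tag{3}$$

Group $0$ is negative and all other groups are positive.

The idea is as follows. To keep coordinate $j$ of $\boldsymbol v$ small, the multipliers of group $j$ must add up to about $F_j$. The last coordinate makes the examples of a group become outliers in the order of their tags. Group $n$ takes whatever remains of the total $t$. The different powers of $\varepsilon$ keep later layers from disturbing earlier ones. (Scaling the coordinates to control a distance problem is also an ingredient of [GJM12].)

**Theorem 2.1.** Let $B$ be at least $m(1+\max|c_{j,i}^l|)$ and at least every tag. Let $0<\gamma\le1/2$ and $0<\varepsilon\le\gamma/(2B^{n+1})$. Suppose that $1\le t\le q_0$ and $t<q_n$. Suppose also that either $t>Q$, or layer $0$ begins with $Q$ idle units. Then every solution at $t$ for the examples (3) has the following properties.

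(a) In each group the residuals strictly increase with $i$.

(b) $|s_{j,i}-a_{j,i}(t)|\le\gamma$ for every unit $(j,i)$.

(c) $t\le v_n\le(1+\gamma)t$, $\ v_n\le\tau_+\le v_n+\gamma$, and $\tau_-<0$. If $t<q_0$, then $\tau_-\ge-\gamma$.

(d) For $0<j<n$, we have $|\varepsilon^{-j}v_j-G_j(t)|\le\gamma$ and $|\varepsilon^{-2j}\rho_{j,i}-G_j(t)|\le2\gamma$.

(e) If $0<j<n$ and $0<s_{j,i}<1$, then $|\varepsilon^{-j-1}v_j+h_{j,i}v_n|\le\gamma$.

**Proof.** Put $\delta=2B^2\varepsilon$, so that $\delta\le\delta B^{n-1}\le\gamma$. Define

$$L_j=\sum_is_{j,i},\qquad\widetilde F_l=\sum_{j<l}\sum_ic_{j,i}^l\,s_{j,i},\qquad R_{j,i}=\sum_{j<l<n}c_{j,i}^l\,\varepsilon^lv_l.$$

From (1) and (3) we get

$$v_l=\varepsilon^l(L_l-\widetilde F_l)\quad(0<l<n),\qquad t\le v_n\le(1+2\varepsilon B)t.$$

Since $1\le t\le m/2$, we have $1\le v_n\le B$. Since all multipliers lie in $[0,1]$, we have $|L_l-\widetilde F_l|\le B$, and therefore $|R_{j,i}|\le B^2\varepsilon^{2j+2}$. The residuals are

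$$\begin{aligned}\rho_{0,i}&=\tau_-+\varepsilon h_{0,i}v_n-R_{0,i},\\ \rho_{j,i}&=(v_n-\tau_+)+\varepsilon^jv_j+\varepsilon^{2j+1}h_{j,i}v_n-R_{j,i}\qquad(0<j<n),\\ \rho_{n,i}&=(v_n-\tau_+)+\varepsilon^{2n+1}h_{n,i}v_n.\end{aligned}\tag{4}$$

In every group, $\rho_{j,i+1}-\rho_{j,i}\ge\varepsilon^{2j+1}(1-\delta)>0$. This proves (a). By (2), the multipliers of a group then have the form $(1,\dots,1,*,0,\dots,0)$. In other words,

$$s_{j,i}=\mathrm{sat}(L_j-i+1)\qquad(0\le j\le n).\tag{5}$$

Combining (5) with (2), we obtain

$$L_j>0\ \Rightarrow\ \rho_{j,1}\le0,\qquad L_j<q_j\ \Rightarrow\ \rho_{j,q_j}\ge0.\tag{6}$$

Next we show that $L_n>0$. If $t>Q$, this follows from $L_n\ge t-Q$. Otherwise, consider the multipliers that equal $\mathrm{sat}(t-i+1)$ in groups $0$ and $n$ and vanish elsewhere. They use only idle units, so they produce a positive multiple of $\boldsymbol e_n$. Every example of group $n$ has a smaller last coordinate than every positive example of another group. Hence these multipliers satisfy (2) if the thresholds pass through $\boldsymbol x_{n,\lceil t\rceil}$ and $\boldsymbol x_{0,\lceil t\rceil}$. It follows that $\boldsymbol v(t)$ is a positive multiple of $\boldsymbol e_n$. In any solution, $\boldsymbol x_{n,1}$ then has the strictly smallest residual among the positive examples, and so $s_{n,1}>0$.

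Thus $0<L_n\le t<q_n$, and (4) and (6) give

$$0\le\tau_+-v_n\le B^2\varepsilon^{2n+1}.\tag{7}$$

As $L_0=t$, they also give $\tau_-\le-\varepsilon+B^2\varepsilon^2<0$, and $\tau_-\ge-\delta$ when $t<q_0$. This proves (c).

Now let $0<j<n$. If $0<s_{j,i}<1$, then $\rho_{j,i}=0$. Dividing (4) by $\varepsilon^{2j+1}$ and using (7) proves (e). For every $i$, (4) and (7) give

$$|\varepsilon^{-2j}\rho_{j,i}-(L_j-\widetilde F_j)|\le B^2(\varepsilon^3+\varepsilon+\varepsilon^2)\le\delta.\tag{8}$$

By (6) and (8), $L_j>0$ implies $L_j\le\widetilde F_j+\delta$, and $L_j<q_j$ implies $L_j\ge\widetilde F_j-\delta$. Therefore

$$|L_j-\min(q_j,\max(0,\widetilde F_j))|\le\delta.\tag{9}$$

Finally, put $\Delta_0=0$ and $\Delta_j=\delta+B\Delta_{j-1}$. Then $\Delta_j\le\delta B^j\le\gamma$ for $j<n$. We show by induction on $j$ that $|s_{j,i}-a_{j,i}(t)|\le\Delta_j$. For $j=0$ this is (5). If it holds for all layers before $j$, then $|\widetilde F_j-F_j(t)|\le B\Delta_{j-1}$, and (5) and (9) give the claim for layer $j$. This proves (b).

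The function $z\mapsto\min(q_j,\max(0,z))-z$ is $1$-Lipschitz, so (9) also gives $|L_j-\widetilde F_j-G_j(t)|\le\Delta_j$. Together with (8), this proves (d). □

**Remark.** The examples (3) are linearly separable, but this is not essential. Add one positive and one negative example, both at $\boldsymbol e_n/2$. By (c), both are outliers of every solution described in the theorem, and their contributions to $\boldsymbol v$ cancel. Each such solution at $t$ therefore becomes a solution at $t+1$ of a nonseparable problem.

## 3. The Number of Outlier Sets and Pieces

**Constructing Long Paths**

A *crossing* of a network is a value $t$ with $Q<t<\min(q_0,q_n)$ such that $F_{n-1}(t)\in\{1,\dots,q_{n-1}-1\}$ and $F_{n-1}$ is strictly monotone near $t$.

**Lemma 3.1.** If a network has $K$ crossings, then the path of the examples (3) has at least $K$ breakpoints for all sufficiently small $\varepsilon$.

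**Proof.** Let $\varepsilon\to0$, with $\gamma=2B^{n+1}\varepsilon$. Fix $t$ in the above range such that $i-1<F_{n-1}(t)<i$ for some unit $(n-1,i)$. By Theorem 2.1(b), eventually $0<s_{n-1,i}<1$. By (c) and (e),

$$-\varepsilon^{-n}v_{n-1}(t)\ \longrightarrow\ h_{n-1,i}\,t.$$

So the limit is $ht$ on one side of a crossing and $h't$ on the other, with $h\ne h'$. Take small disjoint intervals around the crossings. In each, choose two values of $t$ on one side and one on the other. No affine function takes the three limit values at these points. Hence each interval contains a breakpoint when $\varepsilon$ is small. □

To obtain many crossings we compose sawtooth functions, as is done for counting the linear regions of deep networks [MPCB14, Tel16]. A network is a *chain* if each unit has a nonzero weight only to the next layer. A unit $(j,i)$ of a chain, with $j\le n-2$, *sweeps* if the closed interval with endpoints

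$$\sum_{i'<i}c_{j,i'}^{j+1}\qquad\text{and}\qquad\sum_{i'\le i}c_{j,i'}^{j+1}$$

contains $[0,q_{j+1}]$. While $F_j$ runs through $(i-1,i)$, the value $F_{j+1}$ is then a nonconstant affine function of $F_j$ that covers $(0,q_{j+1})$.

Choose sweeping units $(0,i_0),\dots,(n-2,i_{n-2})$ and a number $z\in(0,q_{n-1})$. Working backwards from the last layer, we find exactly one $t$ such that

$$i_j-1<F_j(t)<i_j\quad(0\le j\le n-2),\qquad F_{n-1}(t)=z.\tag{10}$$

Different choices give different values of $t$. If $z$ is an integer and $Q<i_0\le\min(q_0,q_n)$, then $t$ is a crossing.

**Theorem 3.2.** For all $m\ge n\ge2$,

$$\left(\frac m{7n}\right)^n\le S(m,n)\le2\left(\frac{em}n\right)^n\qquad\text{and}\qquad N(m,n)\ge\left(\frac m{7n}\right)^n.$$

**Proof.** Every set of positive outliers is cut from the positive examples by an open halfspace. There are at most $2\sum_{i\le n}\binom{m-1}i\le2(em/n)^n$ such sets [Cov65].

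The lower bounds are trivial for $m\le7n$. Otherwise let $q=\lfloor m/(3n+1)\rfloor$, so that $q\ge2$ and $q\ge m/(7n)$. Take a chain with

$$q_1=\dots=q_{n-1}=q,\qquad q_0=Q+2q,\qquad q_n=m-q_0-Q\ge q_0.$$

The first $Q$ units of layer $0$ are idle. Its other units, and the units of each of the layers $1,\dots,n-2$, have weights $q,-q,q,-q,\dots$. All these units sweep. By (10) there are at least $2q\cdot q^{n-2}(q-1)\ge q^n$ crossings, and Lemma 3.1 gives the bound on $N(m,n)$.

For the outlier sets, choose $i_0\in\{Q+1,Q+3,\dots,Q+2q-1\}$ and $i_1,\dots,i_{n-1}\in\{1,\dots,q\}$. Take the value $t$ given by (10) for $z=i_{n-1}-1/2$. We claim that, for small $\varepsilon$, these $q^n$ choices give different sets of positive outliers.

By Theorem 2.1(b), we have $0<s_{j,i_j}<1$ for $0<j<n$, so $\rho_{j,i_j}=0$. By (a), the outliers in group $j$ are exactly its first $i_j-1$ examples. Thus the outlier set determines $i_1,\dots,i_{n-1}$.

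Now consider two choices that differ only in $i_0$. They have the same values $F_1,\dots,F_{n-1}$, and their values of $t$ differ by at least $2$. By (b), their values of $L_n=t-L_1-\dots-L_{n-1}$ differ by more than $1$ when $\varepsilon$ is small. The number of outliers in group $n$ lies in $[L_n-1,L_n]$ by (a) and (2), so it distinguishes the two choices. □

**Upper Bounds**

From here to the end of this section, $n$ is fixed and the constants in $O(\cdot)$ depend on it. By Lemma 1.1, in proving upper bounds we may assume that the coordinates of the examples are algebraically independent. We also assume $m\ge n+2$.

Regard the residuals as linear forms in $(\boldsymbol v,\tau_+,\tau_-)\in\mathbb R^{n+2}$. By our assumptions, they vanish simultaneously only at the origin. At a point with $\boldsymbol v\ne0$, at most $n+1$ of them vanish. If exactly $n+1$ vanish there, then they are linearly independent and involve both labels. In that case we call the ray through the point a *corner*. A corner with $k_+$ positive and $k_-$ negative examples having $\rho_i<0$ has *level* $k_++k_-$. It is *balanced* if $|k_+-k_-|\le n$.

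**Lemma 3.3.** If $\mathcal X$ has $W$ balanced corners, then $N(\mathcal X)\le1+3^{n+1}W$.

**Proof.** By (1), the values $t$ with $\boldsymbol v(t)=0$ form an interval, so the path vanishes on at most one piece. Every other piece contains a nondegenerate interval $I_\sigma$, where $\sigma$ is the sign vector of the residuals of a solution with $\boldsymbol v\ne0$. It suffices to count these sign vectors.

The closure of the set of points with sign vector $\sigma$ is a pointed cone. One of its extreme rays has $\boldsymbol v\ne0$, and this ray is a corner. Its sign vector agrees with $\sigma$ outside its $n+1$ zeros. Hence each corner arises from at most $3^{n+1}$ vectors $\sigma$.

Suppose that the zeros of the corner belong to $a$ positive and $b$ negative examples. Then (1) and (2) give $k_+\le t\le k_++a$ and $k_-\le t\le k_-+b$. Since $a,b\le n$, the corner is balanced. □

A *$k$-facet* of a point set in general position in $\mathbb R^b$ is an oriented hyperplane through $b$ of the points that has exactly $k$ points on its positive side. Let $f_b(m)$ be the largest number of $k$-facets, over all $k$ and all sets of at most $m$ points. Clearly $f_1(m)\le2$. We use the bounds $f_2(m)=O(m^{4/3})$ [Dey98], $f_3(m)=O(m^{5/2})$ [SST01], and $f_b(m)=O(m^{b-c_b})$ for some $c_b>0$ [ABFK92, ZV92].

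**Theorem 3.4.** For fixed $n$,

$$N(m,n)=O\Bigg(\sum_{b=1}^{\lfloor(n+1)/2\rfloor}m^{n+1-b}f_b(m)\Bigg).$$

In particular, $N(m,2)=\Theta(m^2)$. The bound is $O(m^{n+1/3})$ for $n\le4$, $O(m^{n+1/2})$ for $n\le6$, and $o(m^{n+1})$ for every $n$.

**Proof.** We count the balanced corners whose zeros belong to $a$ positive and $b$ negative examples, where $a+b=n+1$. By symmetry, assume $b\le a$. Fix the $a$ positive examples, which can be done in at most $m^a$ ways. Then $\boldsymbol v$ lies in the $b$-dimensional space $U$ orthogonal to their differences.

Project all examples orthogonally to $U$. The $a$ chosen examples have a common image $\boldsymbol o$, and we discard them. Replace the image $\boldsymbol p$ of each other positive example by $\Lambda(\boldsymbol p-\boldsymbol o)$, where $\Lambda$ is large.

Each corner under consideration gives a different oriented hyperplane $\{\boldsymbol z\in U:\boldsymbol v\cdot\boldsymbol z=\tau_-\}$. This hyperplane contains exactly $b$ of the new points, and they are affinely independent. On its positive side there are $k_-$ negative examples. For a positive example we have $\boldsymbol v\cdot\Lambda(\boldsymbol p-\boldsymbol o)=\Lambda\rho_i\ne0$. So, for large $\Lambda$, the positive side also contains exactly $m_+-a-k_+$ positive examples.

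After a small perturbation, the hyperplane is thus a $k$-facet with $|k-(m_+-a)|\le n$. There are at most $(2n+1)f_b(m)$ of these. The theorem follows from Lemma 3.3 and Theorem 3.2. □

**Remark.** If $f_b(m)=m^{b-1+o(1)}$ for all $b$, then Theorems 3.2 and 3.4 give $N(m,n)=m^{n+o(1)}$ for every fixed $n$.

**Random Samples**

For random samples the $k$-facet factor disappears, while the lower bound survives. Suppose that $\mathcal X$ has at least $2r$ examples of each label. Choose $r_+$ and $r_-$ independently and uniformly from $\{r+1,\dots,2r\}$. Let $\mathcal R$ consist of $r_+$ positive and $r_-$ negative examples, drawn uniformly without repetition.

**Theorem 3.5.** For fixed $n$ and every such $\mathcal X$, we have $\mathrm{Exp}(N(\mathcal R))=O(r^n)$. Conversely, for all sufficiently large $r$ and all $M\ge2r$, there is a set $\mathcal X$ with $M$ examples of each label such that $\mathrm{Exp}(N(\mathcal R))\ge(r/60n)^n$.

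**Proof.** For the upper bound, generate $\mathcal R$ in two steps. First choose its negative examples and a set of $2r$ positive examples, and call their union $\mathcal Y$. Then order these positive examples randomly and keep the first $r_+$. We condition on $\mathcal Y$. Every corner of $\mathcal R$ is a corner of $\mathcal Y$.

Consider a corner of $\mathcal Y$ with counts $k_+,k_-$ and level $\ell$. Its $k_+$ positive outliers divide the prefix lengths $0,\dots,2r$ into $k_++1$ runs, according to how many of them the prefix contains. By symmetry, each run has expected length $(2r+1)/(k_++1)$. The corner can be balanced in $\mathcal R$ only if $k_-\le k_++n$ and $r_+$ falls into one of at most $2n+1$ specified runs. This has probability $O(1/(\ell+1))$.

We count the corners of level less than $k$, for $2\le k\le8r$, by the method of Clarkson and Shor [CS89]. Keep each example of $\mathcal Y$ with probability $1/k$. With probability at least $k^{-n-1}/4$, we keep the $n+1$ examples defining such a corner and none of its outliers. The corner then lies in a one-dimensional face of the cone on which all kept residuals are nonnegative.

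By the Upper Bound Theorem [McM70], a cone in $\mathbb R^{n+2}$ defined by $u$ inequalities has $O(u^g)$ such faces, where $g=\lfloor(n+1)/2\rfloor\le n-1$. Each face contains at most two corners. Hence there are $O(k^{n+1}(r/k)^g)$ corners of level less than $k$. Summing over the powers of two $k\le8r$ and using Lemma 3.3, we obtain

$$\mathrm{Exp}(N(\mathcal R))=O\Big(\sum_kk^{n-g}r^g\Big)=O(r^n).$$

For the lower bound, take a chain with

$$q_0=M,\qquad q_1=\dots=q_{n-1}=\lfloor M/(20n)\rfloor,\qquad q_n=M-Q.$$

In layer $0$, the first $\lfloor M/5\rfloor$ units are idle, the next $\lfloor M/10\rfloor$ are *active*, and the rest are idle. All units of layers $1,\dots,n-2$ are active. An active unit $(j,i)$ has weight $\pm3^iM$, with independent fair signs.

A sample that meets every group is again of the form (3). Its network is obtained by deleting the other units and renumbering, while keeping the weights and tags. In any subsequence of the active weights of a layer, a nonempty partial sum has the sign of its last term and absolute value greater than $M$. Therefore a sampled active unit sweeps whenever its sign differs from that of the preceding sampled active unit in its layer.

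The number of sampled examples in any fixed subset of one class is hypergeometric, given $r_\pm$, with variance at most $2r$. By Chebyshev's inequality, for large $r$ the following hold together with probability at least $1/2$.

- Groups $1,\dots,n-1$ contain at most $0.15r$ sampled examples in total. Hence group $n$ contains more than $0.85r$.
- The first idle part of group $0$ contains at least $0.15r$ sampled examples. Together with the active part it contains at most $0.7r$.
- The active part of group $0$, and each of the groups $1,\dots,n-1$, contains at least $1+r/(30n)$ sampled examples.

Fix such a sample. In its network, every active unit of layer $0$ satisfies $Q<i_0\le\min(q_0,q_n)$. The numbers of sign changes in layers $0,\dots,n-2$ are independent, and each has expectation at least $r/(60n)$. By (10), the expected number of crossings is at least $(r/60n)^{n-1}\cdot r/(30n)$.

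Thus some choice of signs gives at least $(r/60n)^n$ crossings on average over all samples. Fix these signs, and take $\varepsilon$ so small that Lemma 3.1 applies to each of the finitely many samples with the above properties. □

## 4. The Complexity of Choosing the Parameter

A long path does not by itself rule out a fast search over $D$. We consider two search problems for rational data.

Possible Outlier: given $\mathcal X$ and one of its examples, is this example an outlier in some solution for some $D$?

Validation: given $\mathcal X$ and one more labeled point, is this point classified correctly by some solution for some $D$?

Related hardness results are known for the paths of the simplex method [DS19] and for bilevel linear programs with one upper-level variable [SC25]. There the reduction may design the constraints and the objective. Here it may only choose the examples of a linear SVM.

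**Theorem 4.1.** Possible Outlier and Validation are NP-complete. They can be solved in time $m^{O(n)}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, the factor $m^{O(n)}$ cannot be replaced by $m^{o(n)}$.

**Proof.** Once the signs of the residuals are given, each question is a system of strict and nonstrict linear inequalities. Hence both problems are in NP. Enumerating the $m^{O(n)}$ faces of the arrangement of the hyperplanes $\rho_i=0$ gives the stated algorithm.

We reduce from the following problem: given $p\ge2$ lists of $q$ integers each, can we pick one entry from each list so that the sum is zero? This problem contains Subset Sum. Under the Exponential Time Hypothesis, it cannot be solved in time $q^{o(p)}$ times a polynomial [PW10]. Number the lists $0,\dots,p-1$, and let $K$ be one more than the largest absolute value of an entry.

We build a network with $n=p+3$ layers. Layers $1,\dots,p-1$ consist of $q$ consecutive triples of units. Layers $p$, $p+1$, and $p+2$ have one unit each. Layer $0$ consists of $Q$ idle units, one *bias* unit, and $q$ triples, in this order. Let $\alpha$ be the $i$th entry of list $j$. The $i$th triple of layer $j$ has the following weights.

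- Its first unit has weight $K+\alpha$ to layer $p$ and weight $K-\alpha$ to layer $p+1$.
- Its middle unit has weight $(-1)^{i-1}3q$ to layer $j+1$, provided that $j\le p-2$.
- Its third unit has the negatives of the weights of the first.

The bias unit has weight $1-pK$ to layers $p$ and $p+1$, and weight $-4$ to layer $p+2$. The units of layers $p$ and $p+1$ have weight $3$ to layer $p+2$. All other weights are zero.

For $t\le Q+1$, all triples output zero, and so $F_{n-1}(t)\le0$. Let $t\ge Q+1$. In each layer $j<p$, at most one triple has different outputs at its first and third units. Let $\lambda_j\in[0,1]$ be the difference, and let $\alpha_j$ be the entry of this triple. If there is no such triple, put $\lambda_j=0$ and take any entry. Then

$$F_p=1-pK+\sum_j\lambda_j(K+\alpha_j)\le1+\sum_j\alpha_j,\qquad F_{p+1}=1-pK+\sum_j\lambda_j(K-\alpha_j)\le1-\sum_j\alpha_j.$$

If no choice of entries has sum zero, then one of these two values is at most $0$. Hence, in a no-instance, $F_{n-1}(t)\le0$ and $G_{n-1}(t)\ge0$ for every $t$.

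Suppose that some choice has sum zero. The middle units sweep the next layer. So, as in (10), there is a value $t<q_0$ at which each $F_j$, $j<p$, lies inside the interval of the middle unit of the chosen triple. There all $\lambda_j$ equal $1$, and $F_p=F_{p+1}=1$. Hence $F_{n-1}(t)=2$ and $G_{n-1}(t)=-1$.

Now take the examples (3) with $q_n=q_0+1$, $\gamma=1/(16m)$, the least admissible integer $B$, and $\varepsilon=\gamma/(2B^{n+1})$. There are $m=O(pq)$ examples, and their coordinates have $O(n^2\log B)$ bits. Theorem 2.1 applies to the whole range $1\le t\le q_0$.

For Possible Outlier, we ask about $\boldsymbol x_{n-1,1}$. In a no-instance its multiplier is always at most $\gamma$ by (b), so it is never an outlier. In a yes-instance its residual is negative at the above $t$, by (d).

For Validation, we use the point $\boldsymbol z=\boldsymbol e_n+2m\varepsilon^{-(n-1)}\boldsymbol e_{n-1}$ with label $-1$. It is classified by the sign of

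$$2m\,\varepsilon^{-(n-1)}v_{n-1}+v_n-\frac{\tau_++\tau_-}2.$$

By (c) and (d), in a no-instance this is always at least $-2m\gamma+(1-\gamma)/2>0$. In a yes-instance, at the above $t$, it is at most $-2m(1-\gamma)+(m+\gamma)/2<0$. Since $n=p+3$ and $m=O(pq)$, both hardness claims follow. □

**Remark.** By the remark in Section 1, the same reduction applies to the penalty $C$ of [CV95]. Thus it is NP-hard to choose $C$ so as to minimize the error of a linear SVM on a given validation set. It is even NP-hard to distinguish a best validation error of $0\%$ from one of $100\%$.
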